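# Minimax, uniqueness and convexity theorems for symmetric tensors that are monotone on a symmetric cone

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Zhou, Qi and Wu proved minimax, decomposition, uniqueness and convexity theorems for the largest eigenvalue of a symmetric tensor with nonnegative entries. We extend these theorems in two directions at once. The nonnegative orthant is replaced by an arbitrary symmetric cone, and nonnegativity is weakened to the requirement that the gradient of the associated form preserve the order of the cone. For such a tensor, the largest eigenvalue with an eigenvector in the cone (i) vanishes only for the zero tensor; (ii) satisfies the minimax theorem, with both extrema attained; (iii) is the largest of the corresponding eigenvalues of weakly irreducible blocks; (iv) has a unique interior eigenvector, up to scale, exactly when the tensor is weakly irreducible; and (v) is the optimal value of a convex program. The main tool is a new concavity theorem: if a $C^2$ function $f$ on the interior of a symmetric cone is homogeneous of degree $p\ge2$ and has an order-preserving gradient, then $y\mapsto f(y^{1/p})$ is concave. Iteration bounds for the convex program are also given.

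KEY WORDS: eigenvalue; symmetric tensor; symmetric cone; minimax theorem; concavity; convex optimization

## 1. INTRODUCTION

Let $V$ be a Euclidean Jordan algebra of dimension $n$ and rank $r$, with unit $e$, inner product $\langle x,y\rangle=\operatorname{tr}(x\circ y)$ and cone of squares $K$. Every symmetric cone arises in this way. Examples are the nonnegative orthant, the second-order cones, the cones of positive semidefinite matrices, and their products. A symmetric tensor $\mathcal A$ of order $m\ge2$ on $V$ is a symmetric real $m$-linear form. Define $f(x)\in\mathbb R$ and $F(x)=\mathcal Ax^{m-1}\in V$ by

$$f(x)=\mathcal A(x,\dots,x),\qquad \langle z,F(x)\rangle=\mathcal A(z,x,\dots,x)\quad(z\in V).$$

Thus $\nabla f=mF$. Powers in the algebra are written $x^{[\alpha]}$.

**Definition 1.1.** A pair $(\lambda,x)\in\mathbb R\times(V\setminus\{0\})$ is an eigenvalue–eigenvector pair of $\mathcal A$ if $F(x)=\lambda x^{[m-1]}$. The eigenvector is *nonnegative* if $x\in K$, and *positive* if $x\in\operatorname{int}K$.

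For $V=\mathbb R^n$ this is the definition of Qi [1] and Lim [2].

**Definition 1.2.** $\mathcal A$ is *$K$-nonnegative* if $\mathcal A(x_1,\dots,x_m)\ge0$ for all $x_1,\dots,x_m\in K$. It is *$K$-monotone* if

$$\mathcal A(a,b,x,\dots,x)\ge0\qquad\text{for all }a,b,x\in K.\tag{1.1}$$

On the orthant, $K$-nonnegative means that all entries are nonnegative. Condition (1.1) is weaker and allows negative entries (Example 2.1).

The Perron–Frobenius theory of nonnegative tensors was developed in [3–5]. For symmetric nonnegative tensors, Zhou, Qi and Wu [6] proved the minimax theorem without irreducibility, characterized both kinds of irreducibility by uniqueness of eigenvectors, and obtained a convex reformulation from a result of [7]; see also [8]. Other work on the orthant treats essentially nonnegative tensors [9], the existence and uniqueness of positive eigenvectors [10–12], and polynomial-time approximation [13].

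On general cones, the case $m=2$ belongs to linear Perron–Frobenius theory [14]. For $m\ge3$, the theory of order-preserving homogeneous maps [15] applies to $x\mapsto F(x)^{[1/(m-1)]}$. It gives a nonnegative eigenvector and the minimax formula with an infimum. It does not by itself give attainment, a decomposition, or a convex reformulation.

Our purpose is to prove these stronger properties for every symmetric $K$-monotone tensor on every symmetric cone. Let $\rho(\mathcal A)$ be the largest eigenvalue with a nonnegative eigenvector. After the preliminaries in Section 2, we show the following in Section 3.

1. $\rho(\mathcal A)$ exists, and it is zero only if $\mathcal A=0$ (Theorem 3.1).
2. There is an orthogonal system of weakly irreducible blocks that determines $\rho(\mathcal A)$ (Theorem 3.2).
3. The minimax theorem holds, with both extrema attained (Theorem 3.3).
4. The function $y\mapsto f(y^{[1/m]})$ is concave on $K$, and its maximum over $\operatorname{tr}y=1$ is $\rho(\mathcal A)$ (Theorem 3.5).
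5. Both kinds of irreducibility are characterized by uniqueness of eigenvectors (Theorem 3.6).
6. If $m\ge3$ and $\mathcal A\neq0$, the nonnegative eigenvectors for $\rho(\mathcal A)$, together with $0$, form a simplicial cone, even when $K$ is not polyhedral (Theorem 3.7).

One assertion of [6] does not extend: an eigenvalue smaller than $\rho(\mathcal A)$ need not come from a block (Remark 2). Section 4 gives iteration bounds. They include $O(\sqrt r\log(r/\varepsilon))$ Newton steps for relative accuracy $\varepsilon$ when the tensor is $K$-nonnegative, or is $K$-monotone with $m\le5$.

The main difficulty is property 4, which we derive from the general Theorem 3.4. On the orthant, that theorem is the classical fact that a supermodular function of degree one is concave; see [16]. For matrices, concavity results of this kind go back to Lieb [17] and Ando [18]. Epstein [19] proved such results using Pick functions, and his method was extended to positive linear maps by Hiai [20] and to Jordan algebras by Faybusovich [21]. It also handles $K$-nonnegative tensors, as we show in Section 4, but it cannot handle all $K$-monotone ones (Remark 6).

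We keep Epstein's complex pencil, but apply Cauchy's theorem only to a linear expression in its fractional power. We then compare fractional integrals of the positive and negative parts of the pencil. Integrals of such parts also occur in Frenkel's formula for relative entropy [22]. To our knowledge, Theorem 3.4 is new even for positive definite matrices.

Throughout, $x\le y$ means $y-x\in K$, and $c'=e-c$ for an idempotent $c$.

## 2. PRELIMINARIES

### 2.1. Symmetric cones

We use the following standard facts; see [23].

**(J1)** Each $x\in V$ has a spectral decomposition $x=\sum_{i=1}^r\lambda_ie_i$, where the $e_i$ are orthogonal idempotents of trace one with sum $e$. We put $\varphi(x)=\sum_i\varphi(\lambda_i)e_i$. This is continuous in $x$ when $\varphi$ is continuous, and $x^{[\alpha]}$ is real analytic on $\operatorname{int}K$. The gradient of $\operatorname{tr}x^{[m]}$ is $mx^{[m-1]}$. The cone $K$ is self-dual, and orthogonal elements $a,b\in K$ satisfy $a\circ b=0$. The operator $L(x):z\mapsto x\circ z$ is self-adjoint, and it is positive definite for $x\in\operatorname{int}K$.

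**(J2)** An idempotent $c$ gives an orthogonal decomposition $V=V_c\oplus V_{1/2}\oplus V_{c'}$ into the eigenspaces of $L(c)$ for $1,\frac12,0$. The space $V_c$ is a Euclidean Jordan algebra with unit $c$, cone $K_c=K\cap V_c$ and the same trace, and $V_c\circ V_{c'}=0$. For $x\in K$,

$$x\in V_c\iff\langle x,c'\rangle=0\iff x\le tc\ \text{ for some }t>0 .$$

If $x=x_c+x_{1/2}+x_{c'}\in K$, then $x_c,x_{c'}\in K$, and $\delta x_c-x_{1/2}+\delta^{-1}x_{c'}\in K$ for all $\delta>0$. The *support* of $x\in K$ is the idempotent $c=\sum_{\lambda_i>0}e_i$. It satisfies $\delta c\le x\le\delta^{-1}c$ for small $\delta>0$.

**(J3)** [24] For $0<\alpha\le1$, the map $x\mapsto x^{[\alpha]}$ is order-preserving on $K$.

**(J4)** The function $-\log\det y$ is a self-concordant barrier for $K$ with parameter $r$. The norm $\|h\|_y$ defined by its Hessian satisfies $-\|h\|_y\,y\le h\le\|h\|_y\,y$.

### 2.2. Monotone tensors

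Sums of $K$-monotone tensors are $K$-monotone, and composition with a cone-preserving linear map preserves monotonicity. In particular, the restriction of $\mathcal A$ to $V_c$, called the *induced tensor*, is $K_c$-monotone.

**Example 2.1.** Let $V=\mathbb R^2$, $m=6$, and

$$f(s,t)=27(s^6+t^6)+45(s^4t^2+s^2t^4)-80s^3t^3 .$$

The tensor has the negative entry $a_{111222}=-4$. It is nevertheless $K$-monotone, because

$$f_{st}=360\,st(s-t)^2,\qquad f_{ss}=30(3s-t)^2(3s^2+2st+3t^2),$$

and $f$ is symmetric in $s$ and $t$.

**Definition 2.1.** Let $\mathcal A$ be $K$-monotone. An idempotent $c$ *splits* $\mathcal A$ if $f(e)=f(c)+f(c')$. The tensor is *weakly reducible* if some idempotent $c\ne0,e$ splits it. It is *reducible* if $F(c)\in V_c$ for some idempotent $c\neq0,e$. Otherwise it is *weakly irreducible* or *irreducible*, respectively.

Lemmas 3.1 and 3.2 will show that, on the orthant, these are the usual notions used in [6].

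### 2.3. Fractional powers of a pencil

Fix $y\in\operatorname{int}K$, $h\in V$ and $0<\alpha<1$. Choose $M\ge0$ with $-My\le h\le My$. For real $s$ and small $\tau$, put

$$X_\pm(s)=\big(\max\{\pm(sy+h),0\}\big)^{[\alpha]},\qquad x(\tau)=(y+\tau h)^{[\alpha]},$$

where the maximum is taken spectrally. The functions $X_\pm$ are continuous and $K$-valued. Moreover, $X_+(s)=0$ for $s\le-M$, and $X_-(s)=0$ for $s\ge M$. The function $x(\tau)$ extends holomorphically to a disc about $0$.

Let $\mathbb H$ be the closed upper half-plane, on which we take $0\le\arg\zeta\le\pi$.

**Lemma 2.1.** There is a continuous function $X:\mathbb H\to V\otimes\mathbb C$, holomorphic in the interior, such that

$$X(s)=X_+(s)+e^{i\pi\alpha}X_-(s)\quad(s\in\mathbb R),\qquad X(\zeta)=\zeta^\alpha x(1/\zeta)\quad(|\zeta|\text{ large}).$$

*Proof.* For a matrix $Z$ with positive semidefinite Hermitian part, the principal power is

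$$Z^\alpha=\frac{\sin\pi\alpha}{\pi}\int_0^\infty t^{\alpha-1}Z(Z+tI)^{-1}\,dt .$$

Since $\|(Z+tI)^{-1}\|\le1/t$, the integrand has norm at most $t^{\alpha-1}\min\{2,\|Z\|/t\}$. Hence $Z^\alpha$ is continuous on this set of matrices and holomorphic in its interior.

The operator $Z(\zeta)=-i(\zeta L(y)+L(h))$ has Hermitian part $(\operatorname{Im}\zeta)L(y)$. We may therefore define $X(\zeta)$ as the image of the unit of $V$ under $e^{i\pi\alpha/2}Z(\zeta)^\alpha$.

Let $s$ be real and write $sy+h=\sum_j\lambda_je_j$. Then $Z(s)e_j=-i\lambda_je_j$, so $X(s)=\sum_je^{i\pi\alpha/2}(-i\lambda_j)^\alpha e_j$. This is the first formula. It gives the second for large positive $\zeta$. The second then holds for all large $\zeta\in\mathbb H$, by the reflection principle and the identity theorem. □

**Lemma 2.2.** Let $G$ be continuous on $\mathbb H$ and holomorphic in the interior. Suppose that, for large $|\zeta|$, it equals a convergent Laurent series $\sum_{j\le d}G_j\zeta^j$ with real (scalar or vector) coefficients. Then

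$$\int_{\mathbb R}\operatorname{Im}G(s)\,ds=-\pi G_{-1}.$$

*Proof.* Apply Cauchy's theorem to a large half-disc and take imaginary parts. The integral of $\zeta^j$ over the semicircle is real for $j\ne-1$, and equals $i\pi$ for $j=-1$. □

## 3. SYMMETRIC MONOTONE TENSORS

In this section, $\mathcal A$ is symmetric and $K$-monotone unless stated otherwise. We define

$$\rho=\rho(\mathcal A)=\max\{f(x):\ x\in K,\ \operatorname{tr}x^{[m]}=1\},\tag{3.1}$$

and we put $D(x,z)=f(x+z)-f(x)-f(z)$.

**Lemma 3.1.** If $0\le x\le z$, then $0\le F(x)\le F(z)$. On $K\times K$, the function $D$ is nonnegative and nondecreasing in each argument.

*Proof.* By (1.1), the derivative of $F$ at a point of $K$ maps $K$ into the dual cone, which is $K$. Integrating along segments and using $F(0)=0$ gives the first claim. The second follows from $\nabla_xD(x,z)=m(F(x+z)-F(x))\in K$, from $D(0,z)=0$, and from the symmetry of $D$. □

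In particular, $F(c)\in V_c$ if and only if $F(K_c)\subseteq K_c$.

**Lemma 3.2.** If $c$ splits $\mathcal A$, then for all $x\in K_c$ and $z\in K_{c'}$,

$$F(x)\in K_c,\qquad F(z)\in K_{c'},\qquad F(x+z)=F(x)+F(z).$$

*Proof.* Choose $t$ with $x\le tc$ and $z\le tc'$. Then $0\le D(x,z)\le t^mD(c,c')=0$, so $D$ vanishes on $K_c\times K_{c'}$.

Differentiating in the direction $c$ gives $\langle c,F(x+z)-F(x)\rangle=0$. Since $F(x+z)-F(x)\in K$, this vector lies in $K_{c'}$. Taking $x=0$ gives $F(z)\in K_{c'}$. In the same way, $F(x+z)-F(z)$ and $F(x)$ lie in $K_c$. Hence $F(x+z)-F(x)-F(z)\in V_c\cap V_{c'}=\{0\}$. □

**Lemma 3.3.** The maximizers in (3.1) are exactly the nonnegative eigenvectors for $\rho$ with $\operatorname{tr}x^{[m]}=1$. The support of each maximizer splits $\mathcal A$.

*Proof.* Let $x$ be a maximizer. It also maximizes $f(\cdot)-\rho\operatorname{tr}(\cdot)^{[m]}$ over $K$. Therefore $z=\rho x^{[m-1]}-F(x)$ lies in $K$ and is orthogonal to $x$. It is then orthogonal to $x^{[m-1]}$ as well, so $\|z\|^2=-\langle z,F(x)\rangle\le0$. Thus $z=0$. Conversely, a normalized eigenvector $x\in K$ with eigenvalue $\lambda$ satisfies $\lambda=f(x)$.

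Now let $c$ be the support of a maximizer $x$. For $t\ge0$ we have $f(x+tc')\le\rho(1+t^m\operatorname{tr}c')$, and hence

$$0\le D(x,tc')\le t^m\rho\operatorname{tr}c' .$$

The middle term is a polynomial in $t$ of degree at most $m-1$. Letting $t\downarrow0$ shows that it is identically zero. If $\delta c\le x$ with $\delta>0$, then $0\le\delta^mD(c,c')\le D(x,\delta c')=0$. □

**Theorem 3.1.** The number $\rho(\mathcal A)$ is the largest eigenvalue of $\mathcal A$ with a nonnegative eigenvector, and $\rho(\mathcal A)=0$ if and only if $\mathcal A=0$. If $\mathcal A$ is weakly irreducible, then every nonnegative eigenvector for $\rho(\mathcal A)$ is positive.

*Proof.* The first and last assertions follow from Lemma 3.3. If $\rho=0$, then $f$ vanishes on $K$, which has nonempty interior. So $f\equiv0$, and $\mathcal A=0$ by polarization. The converse is clear. □

*Remark 1.* If $\mathcal A$ is $K$-nonnegative, then $\rho$ also bounds the modulus of every complex eigenvalue $\lambda$ that has an eigenvector $z=\sum_j\zeta_je_j$, with $\zeta_j\in\mathbb C$ and $e_j$ as in (J1). To see this, choose unimodular $\omega_j$ with $\omega_j\zeta_j^{m-1}=|\zeta_j|^{m-1}$, and pair the eigenvalue equation bilinearly with $\sum_j\omega_j|\zeta_j|e_j$. This gives

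$$|\lambda|\sum_j|\zeta_j|^m\le f\Big(\sum_j|\zeta_j|e_j\Big)\le\rho\sum_j|\zeta_j|^m .$$

For $V=\mathbb R^n$ every complex vector has this form, so $\rho$ is the spectral radius studied in [6]. For tensors that are only $K$-monotone, the restriction to nonnegative eigenvectors matters. In Example 2.1, $(1,1)$ is an eigenvector for $\rho=32$, while $(1,-1)$ is an eigenvector for $112$.

For $x\in\operatorname{int}K$ and $z\in K\setminus\{0\}$, define

$$\overline\lambda(x)=\min\{\lambda:F(x)\le\lambda x^{[m-1]}\},\qquad\underline\lambda(z)=\max\{\lambda:\lambda z^{[m-1]}\le F(z)\}.$$

On the orthant these are the usual largest and smallest ratios. The next lemma is the standard Collatz–Wielandt comparison; cf. [15].

**Lemma 3.4.** For $x\in\operatorname{int}K$ and $z\in K\setminus\{0\}$, we have $\underline\lambda(z)\le\rho\le\overline\lambda(x)$.

*Proof.* Pairing $\underline\lambda(z)z^{[m-1]}\le F(z)$ with $z$ gives the first inequality.

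For the second, we may assume $\rho>0$. Take a nonnegative eigenvector for $\rho$, and let $v$ be its largest multiple with $v\le x$. Then

$$\rho v^{[m-1]}=F(v)\le F(x)\le\overline\lambda(x)x^{[m-1]} .$$

So $\overline\lambda(x)>0$, and (J3) gives $(\rho/\overline\lambda(x))^{1/(m-1)}v\le x$. The choice of $v$ forces $\rho\le\overline\lambda(x)$. □

**Theorem 3.2.** There are nonzero orthogonal idempotents $c_1,\dots,c_k$ with sum $e$ such that the following hold.

1. Each $c_i$ splits $\mathcal A$, and each induced tensor $\mathcal A_i$ on $V_{c_i}$ is weakly irreducible.
2. If $x_i\in K_{c_i}$, then $F(x_i)\in K_{c_i}$ and $F(\sum_ix_i)=\sum_iF(x_i)$.
3. Each $\mathcal A_i$ has an eigenvector $u_i\in K_{c_i}$ with support $c_i$ for $\rho_i=\rho(\mathcal A_i)$, and $u_i$ is also an eigenvector of $\mathcal A$.
4. $\rho(\mathcal A)=\max_i\rho_i$.

*Proof.* Among the systems of nonzero orthogonal idempotents with $\sum_ic_i=e$ and $\sum_if(c_i)=f(e)$, choose one with $k$ maximal. This is possible because $\{e\}$ is such a system and $k\le r$. Since $D\ge0$,

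$$f(e)\ge f(c_i)+f(c_i')\ge\sum_jf(c_j)=f(e).$$

So each $c_i$ splits $\mathcal A$. A nontrivial splitting of $\mathcal A_i$ would give a longer system. This proves (1).

Repeated use of Lemma 3.2 gives (2), and Theorem 3.1 then gives (3). The vector $u=\sum_iu_i$ is positive, and

$$F(u)=\sum_i\rho_iu_i^{[m-1]}\le(\max_i\rho_i)\,u^{[m-1]} .$$

By Lemma 3.4 and (3.1),

$$\rho\le\overline\lambda(u)\le\max_i\rho_i\le\rho.\tag{3.2}$$

This proves (4). □

*Remark 2.* On the orthant, every eigenvalue of $\mathcal A$ comes from a block [6, Theorem 3.2]. This can fail on other cones. On real symmetric $2\times2$ matrices, let $\mathcal A(x_1,x_2,x_3)$ be the sum of the entries of the entrywise product of $x_1,x_2,x_3$. This tensor is $K$-nonnegative by the Schur product theorem. The two diagonal idempotents split it, and the only eigenvalue of each block is $1$. Yet the all-ones matrix is an eigenvector for $1/2$.

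**Theorem 3.3.** For every symmetric $K$-monotone tensor,

$$\min_{x\in\operatorname{int}K}\overline\lambda(x)=\rho(\mathcal A)=\max_{z\in K\setminus\{0\}}\underline\lambda(z),$$

and both extrema are attained.

*Proof.* Lemma 3.4 gives the inequalities. The minimum is attained by (3.2), and the maximum is attained at a nonnegative eigenvector for $\rho$. □

*Remark 3.* Monotonicity cannot be weakened to $F(K\setminus\{0\})\subseteq\operatorname{int}K$. On $\mathbb R^2$, take $f=27(s^4+t^4)+8(s^3t+st^3)-18s^2t^2$. The first component of $F$ is $(3s-t)^2(3s+2t)+6s^2t$, and the second is obtained by exchanging $s$ and $t$. So the weaker condition holds. However, $(1,1)$ is an eigenvector for $26$, and $(1,2+\sqrt3)$ is an eigenvector for $28$. The minimax formula therefore fails.

### 3.1. Convex optimization reformulation

The following inequality is the central step.

**Lemma 3.5.** Let $\Phi$ be a symmetric bilinear form on $V$ with $\Phi(a,b)\ge0$ for all $a,b\in K$. Let $0<\alpha\le\frac12$, $y\in\operatorname{int}K$ and $h\in V$. With $x(\tau)=(y+\tau h)^{[\alpha]}$, put

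$$x=x(0),\qquad v=\frac{x'(0)}{\alpha},\qquad w=-\frac{x''(0)}{\alpha(1-\alpha)} .$$

Then $\Phi(v,v)\le\Phi(x,w)$.

*Proof.* We use the notation of Section 2.3. For real $\sigma$, put

$$Q(\sigma)=\sigma^2x+2\sigma v+w,\qquad\ell(\sigma)=\sigma x+v .$$

*Step 1: a linear identity.* Fix $\sigma$, and let $G(\zeta)=(\zeta-\sigma)^{1-\alpha}X(\zeta)$. For large $|\zeta|$, Lemma 2.1 gives $G(\zeta)=\zeta(1-\sigma/\zeta)^{1-\alpha}x(1/\zeta)$. This Laurent series has real coefficients, and

$$G_{-1}=\tfrac12x''(0)-(1-\alpha)\sigma x'(0)-\tfrac12\alpha(1-\alpha)\sigma^2x=-\tfrac12\alpha(1-\alpha)Q(\sigma).$$

On the real axis,

$$\operatorname{Im}G(s)=\sin(\pi\alpha)\,|s-\sigma|^{1-\alpha}\begin{cases}X_+(s),&s<\sigma,\\ X_-(s),&s>\sigma.\end{cases}$$

Lemma 2.2 therefore yields

$$\int_{-\infty}^\sigma(\sigma-s)^{1-\alpha}X_+(s)\,ds+\int_\sigma^\infty(s-\sigma)^{1-\alpha}X_-(s)\,ds=\frac{\pi\alpha(1-\alpha)}{2\sin\pi\alpha}\,Q(\sigma).\tag{3.3}$$

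Let $\kappa=\sin(\pi\alpha)/(\pi\alpha)$, and define

$$U(s)=\kappa\int_{-\infty}^s(s-\xi)^{-\alpha}X_+(\xi)\,d\xi,\qquad W(s)=\kappa\int_s^\infty(\eta-s)^{-\alpha}X_-(\eta)\,d\eta .$$

These functions are continuous. We have $U=0$ on $(-\infty,-M]$ and $W=0$ on $[M,\infty)$. By Fubini's theorem, (3.3) becomes the first identity below, and differentiation gives the second:

$$\int_{-\infty}^\sigma U(s)\,ds+\int_\sigma^\infty W(s)\,ds=\tfrac12Q(\sigma),\qquad U(\sigma)-W(\sigma)=\ell(\sigma).\tag{3.4}$$

*Step 2: a monotone correlation.* For real $u$, let

$$C(u)=\int_{\mathbb R}\Phi(U(s),W(s+u))\,ds .$$

The integrand has compact support. Insert the definitions of $U$ and $W$, and integrate first over $s$. With $B$ denoting the beta function, we obtain

$$C(u)=\kappa^2B(1-\alpha,1-\alpha)\iint_{\eta-\xi>u}(\eta-\xi-u)^{1-2\alpha}\,\Phi(X_+(\xi),X_-(\eta))\,d\xi\,d\eta .$$

The last factor is nonnegative, and $1-2\alpha\ge0$. Hence $C$ is nonincreasing.

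*Step 3: differentiation at zero.* Let $\sigma=-M-1$ and $0<u<1$. Since $U$ vanishes on $(-\infty,\sigma+1]$,

$$0\le C(-u)-C(u)=\int_\sigma^\infty\big[\Phi(U(s+u),W(s))-\Phi(U(s),W(s+u))\big]\,ds .$$

Substitute $U=W+\ell$. The terms quadratic in $W$ cancel because $\Phi$ is symmetric. Therefore

$$\begin{aligned}0&\le\int_\sigma^\infty\Phi(\ell(s+u),W(s))\,ds-\int_{\sigma+u}^\infty\Phi(\ell(s-u),W(s))\,ds\\&=\int_\sigma^{\sigma+u}\Phi(\ell(s+u),W(s))\,ds+2u\int_{\sigma+u}^\infty\Phi(x,W(s))\,ds .\end{aligned}$$

By (3.4) and the choice of $\sigma$, we have $W(\sigma)=-\ell(\sigma)$ and $2\int_\sigma^\infty W=Q(\sigma)$. Dividing by $u$ and letting $u\downarrow0$ gives

$$0\le-\Phi(\ell(\sigma),\ell(\sigma))+\Phi(x,Q(\sigma))=\Phi(x,w)-\Phi(v,v).\qquad\square$$

The next theorem is not restricted to polynomials.

**Theorem 3.4.** Let $p\ge2$ be real, and let $\varphi\in C^2(\operatorname{int}K)$ be positively homogeneous of degree $p$. Suppose that $\nabla\varphi$ is order-preserving, that is,

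$$\langle a,\nabla^2\varphi(x)\,b\rangle\ge0\qquad\text{for all }a,b\in K,\ x\in\operatorname{int}K .$$

Then $y\mapsto\varphi(y^{[1/p]})$ is concave on $\operatorname{int}K$.

*Proof.* Fix $y\in\operatorname{int}K$ and $h\in V$. Use the notation of Lemma 3.5 with $\alpha=1/p$ and $\Phi(a,b)=\langle a,\nabla^2\varphi(x)b\rangle$. Euler's identity gives

$$\langle\nabla\varphi(x),z\rangle=\frac{\Phi(x,z)}{p-1}=\frac{\alpha}{1-\alpha}\,\Phi(x,z)\qquad(z\in V).$$

Consequently,

$$\frac{d^2}{d\tau^2}\varphi(x(\tau))\Big|_{\tau=0}=\Phi(x'(0),x'(0))+\langle\nabla\varphi(x),x''(0)\rangle=\alpha^2\big[\Phi(v,v)-\Phi(x,w)\big].\tag{3.5}$$

This is nonpositive by Lemma 3.5. □

Let $g(y)=f(y^{[1/m]})$ and $\Delta=\{y\in K:\operatorname{tr}y=1\}$.

**Theorem 3.5.** For every symmetric $K$-monotone tensor, $g$ is concave on $K$. The convex program

$$\min\ -g(y)\qquad\text{subject to }y\in\Delta\tag{3.6}$$

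has optimal value $-\rho(\mathcal A)$. A point $y\in\Delta$ is optimal if and only if $y^{[1/m]}$ is an eigenvector for $\rho(\mathcal A)$.

*Proof.* Condition (1.1) is the hypothesis of Theorem 3.4 for $\varphi=f$ and $p=m$. Concavity extends to $K$ by continuity. The remaining claims follow from Lemma 3.3 with $y=x^{[m]}$. □

*Remark 4.* Adding $\gamma\operatorname{tr}x^{[m]}$ to $f$ adds $\gamma$ to every eigenvalue and adds a linear function to $g$. So Theorems 3.3 and 3.5 also hold after any such shift. In particular, they cover the symmetric essentially nonnegative tensors of [9].

### 3.2. Uniqueness of eigenvectors

**Theorem 3.6.** Let $\mathcal A$ be symmetric and $K$-monotone. Every positive eigenvector has eigenvalue $\rho(\mathcal A)$, and the following hold.

1. $\mathcal A$ is weakly irreducible if and only if it has exactly one positive eigenvector up to scale.
2. $\mathcal A$ is irreducible if and only if it has exactly one nonnegative eigenvector up to scale and that eigenvector is positive.

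*Proof.* A positive eigenvector $x$ with eigenvalue $\lambda$ satisfies $\underline\lambda(x)=\lambda=\overline\lambda(x)$. So $\lambda=\rho$ by Lemma 3.4.

(1) Let $\mathcal A$ be weakly irreducible. By Theorem 3.1, all solutions of (3.6) lie in $\operatorname{int}K$. Suppose there are two distinct solutions. By Theorem 3.5, $g=\rho$ on the segment joining them. The line through them meets $\operatorname{int}K$ in a bounded open interval, on which $g$ is real analytic. Hence $g=\rho$ on this interval, and by continuity at its endpoints. These endpoints are solutions on the boundary of $K$, which is a contradiction. (Analyticity is used in a similar way in [12].)

Conversely, let $\mathcal A$ be weakly reducible. Then $k\ge2$ in the construction of Theorem 3.2, so some $u_i$ is an eigenvector for $\rho$ on the boundary of $K$. Suppose $x$ is a positive eigenvector, and normalize $x$ and $u_i$ as in (3.1). By Theorem 3.5, $\big((x^{[m]}+u_i^{[m]})/2\big)^{[1/m]}$ is a different normalized positive eigenvector.

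(2) Let $x\in K$ be an eigenvector with support $c\ne e$. For small $\delta>0$ we have $0\le F(\delta c)\le F(x)\in V_c$. So $F(c)\in V_c$, and $\mathcal A$ is reducible.

Conversely, suppose $F(c)\in V_c$ with $c\ne0,e$. Then $F(K_c)\subseteq K_c$, so a nonnegative eigenvector of the induced tensor is an eigenvector of $\mathcal A$ on the boundary of $K$.

Thus $\mathcal A$ is irreducible exactly when all its nonnegative eigenvectors are positive. Irreducibility implies weak irreducibility by Lemma 3.2, so (2) follows from (1). □

The blocks in Theorem 3.2 do not span $V$ in general. For $m\ge3$, they still contain enough to describe all nonnegative eigenvectors for $\rho$.

**Theorem 3.7.** Let $\mathcal A\ne0$ be symmetric and $K$-monotone, with $m\ge3$. Let $u_i$ and $\rho_i$ be as in Theorem 3.2. The nonnegative eigenvectors for $\rho(\mathcal A)$ are exactly the nonzero vectors

$$\sum_{i:\ \rho_i=\rho(\mathcal A)}t_iu_i,\qquad t_i\ge0 .$$

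*Proof.* These vectors are eigenvectors by Theorem 3.2.

Conversely, let $x\in K$ be an eigenvector for $\rho>0$, and let $c$ split $\mathcal A$. By (J2),

$$x\le(1+\delta)x_c+(1+\delta^{-1})x_{c'}\qquad(\delta>0).$$

Lemmas 3.1 and 3.2 give $\langle x_c,F(x)\rangle\le(1+\delta)^{m-1}f(x_c)$. Letting $\delta\downarrow0$ and using $f(x_c)\le\rho\operatorname{tr}x_c^{[m]}$, we obtain

$$\langle x_c,x^{[m-1]}\rangle\le\operatorname{tr}x_c^{[m]}.\tag{3.7}$$

Take spectral decompositions $x=\sum_l\lambda_le_l$ in $V$ and $x_c=\sum_j\mu_jd_j$ in $V_c$. Put $p_{jl}=\langle d_j,e_l\rangle\ge0$. Then $\sum_lp_{jl}=1$ and $\mu_j=\langle d_j,x\rangle=\sum_lp_{jl}\lambda_l$. Inequality (3.7) reads

$$\sum_j\mu_j\Big(\sum_lp_{jl}\lambda_l^{m-1}-\mu_j^{m-1}\Big)\le0 .$$

Each bracket is nonnegative by Jensen's inequality. Since $t^{m-1}$ is strictly convex on $[0,\infty)$, we conclude that $\lambda_l=\mu_j$ whenever $p_{jl}>0$ and $\mu_j>0$. If $\mu_j=0$, the same conclusion follows from $\mu_j=\sum_lp_{jl}\lambda_l$.

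When $p_{jl}=0$, we have $e_l\circ d_j=0$. Hence $x\circ d_j=\mu_jd_j$ for every $j$. Summing over $j$ gives $x\circ c=x_c$.

Apply this to each $c_i$ to get $x=\sum_ix\circ c_i=\sum_ix_{c_i}$. By Theorem 3.2(2), each nonzero $x_{c_i}$ is an eigenvector of $\mathcal A_i$ for $\rho$. So $\rho_i=\rho$, and $x_{c_i}$ is a multiple of $u_i$ by Theorems 3.1 and 3.6. □

*Remark 5.* The assumption $m\ge3$ is needed. For $\mathcal A(x,z)=\langle x,z\rangle$, every nonzero element of $K$ is an eigenvector for $\rho=1$.

## 4. ALGORITHMS FOR THE LARGEST EIGENVALUE

Let $\mathcal A\ne0$ be symmetric and $K$-monotone, let $r\ge2$, and let $0<\varepsilon<1$. We seek $y\in\Delta$ with $g(y)\ge(1-\varepsilon)\rho(\mathcal A)$. We count iterations in exact real arithmetic.

### 4.1. Ellipsoid method

Consider a convex function with values in $[-R,R]$ on an $N$-dimensional convex body that lies between balls of radii $r_1\le r_2$. The ellipsoid method minimizes it to within $\varepsilon R$ using $O(N^2\log(2r_2/(\varepsilon r_1)))$ separation and first-order oracle calls [25, Theorem 2.4].

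Apply this to $-g$ on $(1-\varepsilon/2)\Delta+(\varepsilon/2)e/r$, which lies in $\operatorname{int}K$. On this set $0\le g\le\rho$, and by concavity the maximum of $g$ is at least $(1-\varepsilon/2)\rho$. Within the hyperplane $\operatorname{tr}y=1$, the set lies between the balls of radii $1/(2r)$ and $1$ about $e/r$. Hence $O(n^2\log(r/\varepsilon))$ oracle calls suffice for every symmetric $K$-monotone tensor.

### 4.2. Interior-point method

We now assume in addition that

$$\mathcal A(\underbrace{a,\dots,a}_{m-j},\underbrace{b,\dots,b}_{j})\ge0\qquad\text{for all }a,b\in K,\ 0<j<m.\tag{4.1}$$

This holds if $\mathcal A$ is $K$-nonnegative. It also follows from (1.1) if $m\le5$, since then $\min\{j,m-j\}\le2$. We combine Epstein's method [19] with the compatibility approach to barriers used in [26, 27].

**Theorem 4.1.** Let $\mathcal A\neq0$ be symmetric and $K$-monotone, and suppose that (4.1) holds. Then

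$$-\log(g(y)-t)-\log t-\log\det y$$

is a self-concordant barrier with parameter $r+2$ for $\Omega=\{(y,t):y\in\Delta,\ 0\le t\le g(y)\}$. Started at $(e/r,\ g(e/r)/2)$, the barrier method finds $y\in\Delta$ with $g(y)\ge(1-\varepsilon)\rho(\mathcal A)$ in $O(\sqrt r\log(r/\varepsilon))$ Newton steps. The implied constant is absolute.

*Proof.* Fix $y\in\operatorname{int}K$ and $h\in V$, and let $\psi(\tau)=g(y+\tau h)$. Use Section 2.3 with $\alpha=1/m$ and $M=\|h\|_y$. The function $G(\zeta)=f(X(\zeta))$ equals $\zeta\psi(1/\zeta)$ for large $|\zeta|$. For real $s$,

$$\operatorname{Im}G(s)=\sum_{j=1}^{m-1}\binom mj\sin\frac{\pi j}{m}\ \mathcal A(\underbrace{X_+(s),\dots,X_+(s)}_{m-j},\underbrace{X_-(s),\dots,X_-(s)}_{j}).$$

This is nonnegative by (4.1), and it vanishes for $|s|\ge M$. Applying Lemma 2.2 to $G$ and to $\zeta G$ gives

$$\int\operatorname{Im}G(s)\,ds=-\frac\pi2\psi''(0),\qquad\int s\operatorname{Im}G(s)\,ds=-\frac\pi6\psi'''(0).$$

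Therefore

$$|\psi'''(0)|\le3\|h\|_y\,(-\psi''(0)).\tag{4.2}$$

If a concave $C^3$ function $g$ satisfies (4.2) in the local norm of a barrier with parameter $\nu$, then that barrier plus $-\log(g(y)-t)$ is a barrier with parameter $\nu+1$ for the hypograph of $g$ ([28, Theorem 5.4.4], as stated in [27, Theorem 3.3]). Here $\nu=r$ by (J4). Adding $-\log t$ and restricting to $\operatorname{tr}y=1$ proves the first claim.

For the second claim we use [29, Theorem 2.4.1]. Suppose a bounded convex set $\Omega$ has a barrier with parameter $\nu$, and the starting point $z_0$ satisfies $z_0+\delta(z_0-z)\in\Omega$ for all $z\in\Omega$. Then $O(\sqrt\nu\log(\nu/(\varepsilon\delta)))$ Newton steps optimize a linear function to within $\varepsilon$ times its range on $\Omega$.

The range of $t$ on $\Omega$ is $[0,\rho]$, so it remains to check that $\delta=1/(4r)$ is admissible. Put $y_0=e/r$ and $g_0=g(y_0)$. The function $g$ is order-preserving by (J3) and Lemma 3.1, and it is homogeneous of degree one. Every $(y,t)\in\Omega$ has $y\le e$, and hence $t\le g(e)=rg_0$. In particular, $g_0\ge\rho/r>0$. It follows that

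$$y_0+\delta(y_0-y)\ge\tfrac34y_0,\qquad\tfrac14g_0\le\tfrac12g_0+\delta\big(\tfrac12g_0-t\big)\le\tfrac58g_0 .$$

The first vector has trace one, and $g$ is at least $\frac34g_0$ there. So the reflected point lies in $\Omega$. □

*Remark 6.* Monotonicity alone does not give the Pick property that underlies Epstein's method. If $\zeta\psi(1/\zeta)$ extends to a Pick function, then $-\psi''(0)$ is twice the mass of its representing measure. Hence $\psi''(0)=0$ forces $\psi$ to be affine.

In Example 2.1, the right side of (3.5) equals

$$-\alpha^2\,st\,f_{st}(s,t)\left(\frac{h_1}{y_1}-\frac{h_2}{y_2}\right)^2,\qquad(s,t)=y^{[1/6]} .$$

For $h=(1,-1)$, this vanishes at $y=(\frac12,\frac12)$ and at no other interior point of $\Delta$. So $\psi''(0)=0$ there although $\psi$ is not affine. Thus Epstein's method cannot prove Theorem 3.5 in its full generality, and we do not claim Theorem 4.1 without (4.1).
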